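\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ep}{\epsilon}
\newcommand{\bx}{{\bf x}}
\newcommand{\bX}{{\bf X}}
\newcommand{\dk}{{\bf d}_1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\dive}{{\rm div}}
\newcommand{\ds}{\displaystyle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{Major players of vanishing size in mean field games}
\author{Claude}
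\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Nash system for $N$ minor players on the torus, with a smooth Lipschitz Hamiltonian, and one more player, with a quadratic control cost, whose position enters the data of the others with a weight $\ep_N\to0$. We prove that this player can remain major in the limit. Given a mean field game with two equilibria near which the master equation has smooth solutions, we construct bounded costs and couplings for which his initial position selects either equilibrium, up to an arbitrarily small error, as soon as $\ep_N\ge KN^{-1/2}$ for a large constant $K$. This order is sharp: for bounded costs and any coupling which vanishes near the origin, as ours does, his effect is exponentially small when $\ep_N\le N^{-1/2}/K$. If his own cost may grow quadratically, the construction works with the weight $1/N$ of a minor player. No monotonicity is assumed and the horizon is arbitrary.
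\end{abstract}

\section*{Introduction}

This paper is about the line which separates major from minor players in a mean field game (MFG). In the models going back to Huang \cite{H}, a player is major when his position enters the costs of the others with a weight of order one, and minor when it does so with a weight $1/N$. In the limit game, a deviation of the former moves the distribution of the population, while a deviation of the latter does not \cite{CW,CZ,LL}. Cardaliaguet, Cirant and Porretta \cite{CCP} derived this picture from the game with finitely many players, under the assumption that the system of master equations has a classical solution. This system has since been solved in short time \cite{CCP2,MZZ}, and on long intervals for monotone data when the noise of the major player is large \cite{DM,Me}.

One expects a major player to become minor when his weight tends to zero. We show that this can fail once the MFG has several equilibria, and we determine the critical weight for bounded costs and couplings which vanish near the origin.

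We work with the Nash system of \cite{CCP}, in which we give a size $\ep\in(0,1]$ to player $0$. His position is $x_0\in\R$, and the data of the minor players $i=1,\dots,N$, located at $x_i\in\T^d$, depend on it through $\xi=\ep x_0$ only:
\begin{equation}\label{Nash}
\left\{\begin{array}{l}
\ds -\partial_tu^{N,0}-\sum_{j=0}^N\Delta_{x_j}u^{N,0}+\frac12|D_{x_0}u^{N,0}|^2\\
\ds\qquad+\sum_{j\ge1}D_{x_j}u^{N,0}\cdot D_pH(t,x_j,\ep x_0,D_{x_j}u^{N,j},m^{N,j}_\bx)=F^0(t,\bx),\\
\ds -\partial_tu^{N,i}-\sum_{j=0}^N\Delta_{x_j}u^{N,i}+H(t,x_i,\ep x_0,D_{x_i}u^{N,i},m^{N,i}_\bx)+D_{x_0}u^{N,i}\,D_{x_0}u^{N,0}\\
\ds\qquad+\sum_{j\ne0,i}D_{x_j}u^{N,i}\cdot D_pH(t,x_j,\ep x_0,D_{x_j}u^{N,j},m^{N,j}_\bx)=0,\\
u^{N,0}(T,\bx)=G^0(\bx),\qquad u^{N,i}(T,\bx)=G(x_i,\ep x_0,m^{N,i}_\bx).
\end{array}\right.
\end{equation}
Here $\bx=(x_0,\dots,x_N)$, $m^N_\bx=\frac1N\sum_{j\ge1}\delta_{x_j}$ and $m^{N,i}_\bx=\frac1{N-1}\sum_{j\ne0,i}\delta_{x_j}$. The costs of player $0$ are
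\begin{equation}\label{costs}
F^0(t,\bx)=\lambda\langle x_0\rangle^\beta f(t,x_0,\ep x_0,m^N_\bx),\qquad G^0(\bx)=\lambda\langle x_0\rangle^\beta g(x_0,\ep x_0,m^N_\bx),
\end{equation}
with $0\le f,g\le1$ and $\langle x_0\rangle=(1+x_0^2)^{1/2}$. The parameters $\lambda>0$ and $\beta\in[0,2]$ do not depend on $N$. The main case is that of bounded costs, $\beta=0$.

System \eqref{Nash} has a unique solution. When $N\to\infty$ and $\ep\to0$, player $0$ formally disappears from the problem of the minor players, who are left with an ordinary MFG. This is what happens if the master equation of that MFG has a global smooth solution (see the end of Section \ref{sec.fict}). Our results concern the general case.

\begin{enumerate}
\item Take an MFG with two equilibria $m^+$ and $m^-$ issued from the same measure, near each of which the master equation has a smooth solution. We construct costs $f,g$, and a coupling which leaves the data of the minor players unchanged for $|\ep x_0|\le1$, with the following property. If $\beta=0$, $\lambda$ and $K$ are large and $KN^{-1/2}\le\ep_N\to0$, then the population follows $m^+$ or $m^-$ according to the sign of the initial position $x_0$, with an error $O(1/|x_0|)$ in the limit. Player $0$ can also switch the population from one equilibrium to the other by a deviation whose cost is bounded in $N$, so that he is still a major player. This is Theorem \ref{thm.main}. It follows from a general criterion, Theorem \ref{thm.above}, which also covers an elementary coordination game.

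\item The order $N^{-1/2}$ is sharp. For all data which do not depend on $\xi$ for $|\xi|\le1$, and for $\beta=0$, the effect of player $0$ on the others is exponentially small when $\ep\sqrt N$ is below a constant: see Theorem \ref{thm.below}.

\item For $\beta\in(0,2]$, the first result holds for every $\lambda>0$ as soon as $\ep_N\ge KN^{-2/(4-\beta)}$. Thus a player whose own cost grows quadratically can be major although his position enters the data of the others with the weight $1/N$.
\end{enumerate}
We do not identify the limit for moderate values of $x_0$, and we do not know the critical size for $\beta>0$.

Here is the mechanism for $\beta=0$. When $x_0$ is of order $1/\ep$, player $0$ weighs enough to impose the equilibrium he prefers. He hardly ever goes that far. However, if the population is slightly outside the set where it is known to follow this equilibrium, he brings it back by a short move to the right. The minor players anticipate the move, the set grows, and the argument repeats down to positions of order one. In a time $\tau$ and at unit cost he shifts the boundary of the set by about $\ep\sqrt\tau$, while the individual noises shift the population by about $\sqrt{\tau/N}$. This explains the threshold.

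Contagion from a remote region is the idea behind global games \cite{CvD} and their dynamic versions \cite{BFP,FP}. Weinstein and Yildiz \cite{WY} used it to select an arbitrary rationalizable outcome, and \cite{CDMS} studies a large trader in a global game. In these works contagion is carried by noise or by beliefs, and relies on strategic complementarities or on a suitable information structure. Here it is carried by the control of one player, and no order structure is needed. For MFGs without uniqueness, Lacker \cite{La} proved that limits of closed-loop equilibria are weak MFG equilibria, and the selected limit has been found for several particular structures \cite{CDFP,CD,DF,Sub}. Our results show that the selection can be overturned by adding one player of vanishing size.

The main difficulty is that the minor players may themselves be pivotal near the boundary of the set above. We control this effect by comparing them with a fictitious player of size zero, which turns \eqref{Nash} into a parabolic system with values in a Hilbert space. The resulting estimate combines the energy method of \cite{CCP,CDLL} with a principle found in \cite{AS,FLP,La}: a bounded quantity cannot depend much on each of many independent noises. It holds pointwise, so that it can be used inside a barrier argument for $u^{N,0}$.

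\section{Notation and assumptions}\label{sec.not}

Let $\T^d=(\R/2\pi\mathbb Z)^d$ and let $\cP$ be the compact set of probability measures on $\T^d$, with the Monge--Kantorovich distance $\dk$. The derivatives $\frac{\delta}{\delta m}$ and $D_mV(m,z)=D_z\frac{\delta V}{\delta m}(m,z)$ are those of \cite{CDLL}. We call a function \emph{smooth} if it can be differentiated any number of times, in any order, with respect to its finite dimensional variables, to $m$, and to the variables created by $\frac\delta{\delta m}$, and if all its derivatives of positive order are continuous and bounded. We fix an integer $k>d/2+1$ and denote by $\|\cdot\|$ the norm of the Sobolev space $H^k(\T^d)$.

Throughout the paper $N\ge2$ and the following conditions are in force.
\begin{itemize}
\item $H(t,y,\xi,p,m)$ is smooth, convex in $p$, and bounded for $p=0$. The map $G(y,\xi,m)$ is smooth and bounded.
\item $f(t,x_0,\xi,m)$ and $g(x_0,\xi,m)$ are smooth, with values in $[0,1]$. There is $R\ge1$ such that, for all $\ep\in(0,1]$, the costs \eqref{costs} vanish for $|\ep x_0|\ge R$.
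\end{itemize}
In particular $D_pH$ is bounded, and replacing $m^{N,i}_\bx$ by $m^N_\bx$ changes $H$, $D_pH$ and $G$ by at most $C/N$. Constants denoted by $C$ never depend on $N$, $\ep$ or $(t,\bx)$.

For fixed $N$ and $\ep$, system \eqref{Nash} has a unique solution which is bounded with a bounded gradient, and all its derivatives are bounded. Indeed, if we truncate the quadratic Hamiltonian into a Lipschitz one, the nonlinearity is locally Lipschitz with linear growth, and Duhamel's formula gives a global solution. The component $u^{N,0}$ is bounded by the maximum principle and solves a scalar equation with at most quadratic growth in the gradient. Its gradient is therefore bounded independently of the truncation \cite[Chapter V]{LSU}, which can be removed. Uniqueness follows from Gronwall's lemma.

In the proofs we write $u^i=u^{N,i}$, $D_j=D_{x_j}$ and $H^i(p)=H(t,x_i,\ep x_0,p,m^{N,i}_\bx)$. The equilibrium feedbacks and their generator are
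$$
\alpha^0=-D_0u^0,\qquad\alpha^i=-D_pH^i(D_iu^i),\qquad\cL=\sum_{j=0}^N(\Delta_{x_j}+\alpha^j\cdot D_j).
$$
Given $(t,\bx)$, we denote by $\bX$ the equilibrium process: $dX^j_s=\alpha^j(s,\bX_s)ds+\sqrt2dW^j_s$, $\bX_t=\bx$, where the $W^j$ are independent Brownian motions. We denote by $\bX'$ the process obtained when player $0$ uses the control $0$ instead. Its generator is $\cL'=\cL-\alpha^0D_0$. The first equation in \eqref{Nash} can be written in the two forms
\begin{equation}\label{equ0}
(\partial_t+\cL)u^0=-\tfrac12|\alpha^0|^2-F^0,\qquad(\partial_t+\cL')u^0=\tfrac12|\alpha^0|^2-F^0.
\end{equation}
By It\^o's formula they give
\begin{align}
u^0(t,\bx)&=\E\Big[\int_t^T\big(\tfrac12|\alpha^0|^2+F^0\big)(s,\bX_s)ds+G^0(\bX_T)\Big],\label{rep}\\
u^0(t,\bx)&\le\E\Big[\int_t^TF^0(s,\bX'_s)ds+G^0(\bX'_T)\Big]\le C\lambda\min(\langle x_0\rangle,\ep^{-1})^\beta.\label{upper}
\end{align}

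Finally, let $U(t,y,\xi,m)$ be smooth and bounded. We associate with it the drift
$$
b(t,y,\xi,m)=-D_pH(t,y,\xi,D_yU(t,y,\xi,m),m)
$$
and the derivative along the corresponding flow of measures,
$$
\cA V=\partial_tV+\int_{\T^d}\big(\dive_zD_mV(t,m,z)+b(t,z,\xi,m)\cdot D_mV(t,m,z)\big)m(dz).
$$
The \emph{residuals} of $U$ are
$$
\cR=-\cA U-\Delta_yU+H(t,y,\xi,D_yU,m),\qquad\cR_T=U(T,\cdot)-G.
$$
For frozen $\xi$, the master equation of the MFG played by the minor players is $\cR=0$, $\cR_T=0$.

\section{Comparison with a fictitious player}\label{sec.fict}

Consider an additional player, located at $y\in\T^d$, who has the costs of a minor player and is ignored by everybody. His value $\varphi(t,y,\bx)$ solves the semilinear equation
\begin{equation}\label{eqphi}
(\partial_t+\cL+\Delta_y)\varphi=H(t,y,\ep x_0,D_y\varphi,m^N_\bx),\qquad\varphi(T,y,\bx)=G(y,\ep x_0,m^N_\bx).
\end{equation}
For fixed $N$ and $\ep$, it has a unique bounded smooth solution. For $i\ge1$ we set
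$$
r^i(t,\bx)=u^i(t,\bx)-\varphi(t,x_i,\bx),\qquad e^i(t,\bx)=D_iu^i(t,\bx)-D_y\varphi(t,x_i,\bx).
$$
We regard $\Phi=(\varphi,r^1,\dots,r^N)$ as a function of $(t,\bx)$ with values in the Hilbert space $H^k(\T^d)\times\R^N$, and write
$$
\|\Phi\|^2=\|\varphi\|^2+\sum_{i=1}^N|r^i|^2,\qquad\|D\Phi\|^2=\sum_{j=0}^N\|D_j\Phi\|^2.
$$
Note that the sums are not normalized.

\begin{Lemma}\label{lem.fict}
For each $n$, the norm of $\varphi(t,\cdot,\bx)$ in $C^n(\T^d)$ is bounded by a constant depending only on $n,H,G,T$. Moreover, with $p^i=D_y\varphi(t,x_i,\bx)$,
\begin{equation}\label{eqr}
(\partial_t+\cL)r^i=H^i(p^i+e^i)-H(t,x_i,\ep x_0,p^i,m^N_\bx)+\alpha^i\cdot e^i-2(\dive_yD_i\varphi)(t,x_i,\bx),
\end{equation}
and
\begin{equation}\label{boundr}
|e^i|\le C\|D_i\Phi\|,\qquad|(\partial_t+\cL)r^i|\le C\big(\|D_i\Phi\|+N^{-1}\big),\qquad|r^i(T,\cdot)|\le CN^{-1}.
\end{equation}
\end{Lemma}

\begin{proof}
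The coefficients of $\cL$ do not depend on $y$. Hence
$$
\varphi(t,\cdot,\bx)=\E\Big[e^{(T-t)\Delta_y}\varphi(T,\cdot,\bX_T)-\int_t^Te^{(s-t)\Delta_y}H\big(s,\cdot,\ep X^0_s,D_y\varphi(s,\cdot,\bX_s),m^N_{\bX_s}\big)ds\Big].
$$
The heat semigroup maps $C^0$ to $C^1$ with norm at most $C(s-t)^{-1/2}$, and $|H|\le C(1+|p|)$. Taking the supremum in $\bx$ and using Gronwall's lemma, we bound $\varphi$ in $C^1$. Next, a bound in $C^{a+1}$ gives a bound on the Hamiltonian term in $C^a$, and so a bound on $\varphi$ in $C^{a+3/2}$, because $(s-t)^{-3/4}$ is integrable. The first claim follows by induction.

By \eqref{Nash}, $(\partial_t+\cL)u^i=H^i(D_iu^i)+\alpha^i\cdot D_iu^i$. By \eqref{eqphi} and the chain rule,
$$
(\partial_t+\cL)[\varphi(t,x_i,\bx)]=H(t,x_i,\ep x_0,p^i,m^N_\bx)+\alpha^i\cdot p^i+2(\dive_yD_i\varphi)(t,x_i,\bx).
$$
Subtracting gives \eqref{eqr}. We also have
\begin{equation}\label{eqe}
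e^i=D_ir^i+(D_i\varphi)(t,x_i,\bx).
\end{equation}
Since $H^k(\T^d)\subset C^1(\T^d)$ and $D_pH$ is bounded, \eqref{boundr} follows.
\end{proof}

Now let $U$ be any bounded smooth function. The functions $U$, $b$, $\cR$, $\cR_T$ are evaluated at $(\xi,m)=(\ep x_0,m^N_\bx)$ unless we say otherwise. We set $\psi=\varphi-U$, $\Psi=(\psi,r^1,\dots,r^N)$ and
$$
\cE=\|\Psi\|^2,\qquad\cG=\|D\Psi\|^2,\qquad\cD=\Big(\frac1N\sum_{j=1}^N|\alpha^j-b(t,x_j,\ep x_0,m^N_\bx)|^2\Big)^{1/2}.
$$
The function $\cD$ is bounded, and $|D_0\cE|\le2\sqrt{\cE\cG}$. Suppose that $V(t,m)$ has continuous derivatives $\partial_tV$, $D_mV$, $D_zD_mV$ and $D^2_{mm}V$. The usual formulas for functions of an empirical measure \cite{CDLL} show that $V^N=V(t,m^N_\bx)$ satisfies $D_jV^N=N^{-1}D_mV(t,m^N_\bx,x_j)$ for $j\ge1$, and
\begin{equation}\label{chain}
|(\partial_t+\cL)V^N-\cA V|\le C(\cD+N^{-1}),\qquad\sum_{j\ge1}|D_jV^N|^2\le CN^{-1}.
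\end{equation}

\begin{Proposition}\label{prop.energy}
There is a constant $C$, depending only on $H,G,U,T$, such that
\begin{gather}
\sup_{i\ge1}|u^i-U(t,x_i,\ep x_0,m^N_\bx)|^2\le C\cE,\qquad\cD^2\le C\big(\cE+N^{-1}\cG+N^{-2}\big),\label{E1}\\
(\partial_t+\cL)\cE\ge\cG-C\big(\cE+N^{-1}+\ep^2(1+|\alpha^0|^2)+\|\cR\|^2\big),\label{E2}
\end{gather}
and, along the process $\bX$,
\begin{equation}\label{E3}
\cE(t,\bx)+\E\int_t^T\cD^2ds\le C\Big(\frac1N+\ep^2(1+u^0(t,\bx))+\E\Big[\int_t^T\|\cR\|^2ds+\|\cR_T\|^2\Big]\Big).
\end{equation}
\end{Proposition}

\begin{proof}
For $i\ge1$ we have $u^i-U(x_i)=r^i+\psi(x_i)$, $D_iu^i-D_yU(x_i)=e^i+D_y\psi(x_i)$ and $\|D_i\Phi\|\le\|D_i\Psi\|+C/N$. Together with \eqref{boundr}, this proves \eqref{E1}.

Apply \eqref{chain} to $U$ and to its derivatives in $y$. The dependence on $\xi$ adds the terms $\ep^2\partial^2_\xi U+\ep\alpha^0\partial_\xi U$. By Lemma \ref{lem.fict}, $H(D_y\varphi)-H(D_yU)$ is the product of $D_y\psi$ by a vector field which is bounded in $C^k$. Thus
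$$
\|(\partial_t+\cL+\Delta_y)\psi\|\le C\big(\|D_y\psi\|+\cD+N^{-1}+\ep(1+|\alpha^0|)+\|\cR\|\big).
$$
On the other hand,
\begin{equation}\label{square}
(\partial_t+\cL)\cE=2\cG+2\|D_y\psi\|^2+2\big(\psi,(\partial_t+\cL+\Delta_y)\psi\big)_{H^k}+2\sum_{i\ge1}r^i(\partial_t+\cL)r^i.
\end{equation}
We insert the previous bound, \eqref{E1} and \eqref{boundr}, and obtain \eqref{E2} by Young's inequality.

Lastly, $\cE(T,\cdot)\le\|\cR_T\|^2+C/N$, and $\E\int_t^T|\alpha^0|^2ds\le2u^0$ by \eqref{rep}. It\^o's formula and Gronwall's lemma then bound $\sup_s\E[\cE(s,\bX_s)]+\E\int_t^T\cG\,ds$ by the right-hand side of \eqref{E3}. We conclude with \eqref{E1}.
\end{proof}

Suppose for instance that the master equation with $\xi=0$ has a global smooth solution $U$. Then $\|\cR\|+\|\cR_T\|\le C|\xi|$, and the right-hand side of \eqref{E3} is $O(N^{-1}+\ep^2\langle x_0\rangle^2)$. In this case a player of vanishing size has no effect on the limit.

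\section{The mean field limit above the critical size}

We now consider a function $U$ which solves the master equation only on a part of the space, and a player $0$ who is penalized where it does not.

\begin{Definition}\label{def.target}
Let $U(t,y,\xi,m)$ be smooth and bounded, and let $S:[0,T]\times\cP\to\R$ be continuous together with $\partial_tS$, $D_mS$, $D_zD_mS$ and $D^2_{mm}S$. The pair $(U,S)$ is a \emph{right target} if there are $c_0,C_0>0$ such that, for all $x_0\ge1$, $\xi\ge0$ and $(t,m)$:
\begin{enumerate}
\item[(a)] $\|\cR(t,\cdot,\xi,m)\|^2\le C_0f(t,x_0,\xi,m)$ and $\|\cR_T(\cdot,\xi,m)\|^2\le C_0g(x_0,\xi,m)$;
\item[(b)] $f=0$ and $\cA S\ge c_0$ where $S(t,m)\ge0$, and $g=0$ where $S(T,m)\ge0$.
\end{enumerate}
It is a \emph{left target} if the same conditions hold for $x_0\le-1$ and $\xi\le0$.
\end{Definition}

So $U$ solves the master equation in the set $\{S\ge0\}$, which is invariant under its flow and costs nothing to player $0$. It also solves it for all $m$ when $\xi\ge R$, since $f$ and $g$ vanish there. Conditions (a) and (b) do not prevent other MFG equilibria from starting in $\{S\ge0\}$. The next result says that the Nash system discards them.

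\begin{Theorem}\label{thm.above}
Let $(U,S)$ be a right target. There is $\lambda_0\ge0$, with $\lambda_0=0$ if $\beta>0$, such that, for any $\lambda>\lambda_0$ and $\delta\in(0,1]$, there are constants $K,x_*,C$ with the following property. Assume that
\begin{equation}\label{size}
KN^{-2/(4-\beta)}\le\ep\le K^{-1}.
\end{equation}
Then, for all $(t,\bx)$ such that $x_*\le x_0\le\ep^{-1}$ and $S(t,m^N_\bx)\ge4\delta$,
\begin{multline*}
\sup_{i\ge1}\big|u^{N,i}(t,\bx)-U(t,x_i,0,m^N_\bx)\big|+\sup_{s\in[t,T]}\E\big[\dk(m^N_{\bX_s},m_s)\big]\\
\le C\Big(\frac1{x_0}+x_0\big(\ep+N^{-1/(d+3)}\big)\Big),
\end{multline*}
where $\partial_sm_s=\Delta m_s-\dive(m_s\,b(s,\cdot,0,m_s))$ and $m_t=m^N_\bx$.
\end{Theorem}

The statement for a left target is obtained by changing $(x_0,\xi)$ into $(-x_0,-\xi)$.

\begin{proof}
We write $S$ for $S(t,m^N_\bx)$ and set $\bar L=2R/\ep$. We always take $K\ge1$, so that \eqref{size} implies $N\ge K/\ep\ge K$.

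We first show that the value of player $0$ controls $\cE$. Let $2\le x_0\le\bar L$. By \eqref{rep} and Chebyshev's inequality, the probability that $X^0$ goes below $x_0/2$ is at most $C(1+u^0)/x_0^2$. Outside this event, condition (a) gives
$$
\int_t^T\|\cR\|^2ds+\|\cR_T\|^2\le\frac C{\lambda x_0^\beta}\Big(\int_t^TF^0ds+G^0\Big).
$$
The residuals are bounded and $\ep\le2R/x_0$. So \eqref{E3} and \eqref{rep} yield
\begin{equation}\label{key}
\cE(t,\bx)+\E\int_t^T\cD^2ds\le C\Big(\frac1N+\frac{u^0(t,\bx)}{\lambda x_0^\beta}+\frac{1+u^0(t,\bx)}{x_0^2}\Big),
\end{equation}
with $C$ independent of $\lambda$.

The contagion argument is contained in the next lemma, which is proved at the end of the section. Set $\gamma=1-\beta/4\in[\frac12,1]$, $A=1+\max|S|$ and, for a parameter $L\ge2$,
$$
h(x_0)=\frac{AL}{x_0}+\delta\big(2-(x_0/\bar L)^\gamma\big),\qquad L\le x_0\le\bar L.
$$

\begin{Lemma}\label{lem.barrier}
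Let $\eta>0$. There is $\lambda_0\ge0$, with $\lambda_0=0$ if $\beta>0$, such that for any $\lambda>\lambda_0$ and $\delta\in(0,1]$ one can find $L$ and $K$ for which \eqref{size} implies
$$
\cE(t,\bx)\le\eta\qquad\text{whenever }L\le x_0\le\bar L\text{ and }S\ge h(x_0).
$$
\end{Lemma}

By \eqref{chain}, \eqref{E1} and condition (b), we can fix $\eta\le1$, independent of $\lambda$ and $\delta$, such that, for $K$ large,
\begin{equation}\label{driftS}
(\partial_t+\cL')S=(\partial_t+\cL)S\ge-C\sqrt{\cG/N}\qquad\text{where }x_0\ge1,\ S\ge0\text{ and }\cE\le\eta.
\end{equation}
We use the lemma with this $\eta$ and take $x_*=2AL/\delta$. In the rest of this proof $C$ may depend on $\lambda$ and $\delta$.

Let $(t,\bx)$ be as in the statement, and let player $0$ use the control $0$. Define
$$
\tau=T\wedge\inf\big\{s\ge t:\ S(s,m^N_{\bX'_s})\le3\delta\ \text{ or }\ |X'^0_s-x_0|\ge x_0/2\big\}.
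$$
On $[t,\tau]$ we have $X'^0_s\in[AL/\delta,\bar L]$, hence $h(X'^0_s)\le3\delta\le S$. Therefore $\cE\le\eta$, $F^0=0$ and $\cR=0$ on this interval. The second identity in \eqref{equ0} and \eqref{upper} give
\begin{equation}\label{dev}
u^0(t,\bx)+\frac12\E\int_t^\tau|\alpha^0(s,\bX'_s)|^2ds=\E[u^0(\tau,\bX'_\tau)]\le Cx_0^\beta.
\end{equation}
By \eqref{E2} and $|D_0\cE|\le2\sqrt{\cE\cG}$, we have $(\partial_t+\cL')\cE\ge\frac12\cG-C(1+|\alpha^0|^2)$ on $[t,\tau]$. Hence
$$
\E\int_t^\tau\cG(s,\bX'_s)ds\le Cx_0^\beta.
$$
The martingale part of $S$ has bracket at most $C/N$, by \eqref{chain}. Since $S$ starts above $4\delta$, \eqref{driftS} and Markov's inequality show that
$$
\PP\big(S(\tau,m^N_{\bX'_\tau})\le3\delta\big)\le Cx_0^{\beta/2}N^{-1/2}.
$$
Moreover $\PP(|X'^0_\tau-x_0|\ge x_0/2)\le Cx_0^{-2}$. Outside these two events, $\tau=T$ and $u^0(\tau,\bX'_\tau)=0$ by (b). Going back to \eqref{dev}, we find $u^0(t,\bx)\le Cx_0^\beta(x_0^{-2}+x_0N^{-1/2})$, and \eqref{key} becomes
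\begin{equation}\label{final}
\cE(t,\bx)+\E\int_t^T\cD^2(s,\bX_s)ds\le C\big(x_0^{-2}+x_0N^{-1/2}\big).
\end{equation}
The estimate on $u^{N,i}$ follows from \eqref{E1}, because $U$ is Lipschitz in $\xi$.

For the trajectories, let $dZ^i_s=b(s,Z^i_s,0,m_s)ds+\sqrt2dW^i_s$ with $Z^i_t=x_i$. These processes are independent and the average of their laws at time $s$ is $m_s$. Cutting the torus into cubes with side of order $N^{-1/(d+2)}$, we see that their empirical measure is at mean distance at most $CN^{-1/(d+2)}$ from $m_s$. Since $b$ is Lipschitz, Gronwall's lemma applied to $\frac1N\sum_i\E|X^i_s-Z^i_s|$ gives
$$
\sup_s\E\big[\dk(m^N_{\bX_s},m_s)\big]\le C\,\E\int_t^T\big(\cD+\ep|X^0_s|\big)ds+CN^{-1/(d+2)}.
$$
We have $\E|X^0_s|\le Cx_0$ by \eqref{rep} and \eqref{upper}, so \eqref{final} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.barrier}]
The proof uses three constants $\kappa\in(0,\frac14]$, $B_1\ge1$ and $C_1\ge3$, which are fixed in Step 4 independently of $\lambda$ and $\delta$. Then $\lambda_0$, $L$ and $K$ are chosen, in this order. The letter $C$ denotes constants which depend on none of these quantities, nor on $\lambda$, $\delta$, $\eta$. We may assume that $\eta\le1/32$ is as small as we need in terms of such constants.

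\medskip
\noindent\emph{Step 1: the barriers.} On $[L,\bar L]$ we set
$$
\sigma=-h',\qquad\Gamma=(x_0/L)^{\beta/2},\qquad\omega=\Gamma\sigma^2.
$$
The function $\sigma$ is a sum of two powers of $x_0$ with positive coefficients. So each $v\in\{\sigma,\Gamma,\omega\}$ satisfies $|v'|\le Cv/x_0$ and $|v''|\le Cv/x_0^2$. Furthermore
\begin{equation}\label{scales}
1\le\Gamma\le\frac{x_0}L,\qquad\sigma\le\frac C{x_0},\qquad\Gamma\sigma\le\frac CL,\qquad\omega\le\frac C{Lx_0},\qquad\frac\Gamma N\le\Gamma\ep\le\frac CL.
\end{equation}
As $2\gamma-2=-\beta/2$, we have $\omega\ge\delta^2\gamma^2L^{-\beta/2}\bar L^{-2\gamma}$. The lower bound in \eqref{size} reads $N\ep^{2\gamma}\ge K^{2\gamma}$. Thus
\begin{equation}\label{Nomega}
N\omega\ge\frac{\delta^2K}{CL},
\end{equation}
which is as large as we wish since $K$ is chosen last.

On the compact set $Q=[0,T]\times[L,\bar L]\times(\T^d)^N$ define
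$$
B=\exp\Big(-\kappa\,\frac{S-h(x_0)}{\omega(x_0)}\Big),\qquad c(t)=C_1(1+T-t),
$$
and let $B_2=2B_1+4$ and $M=B_2+c(0)$. By \eqref{key} and \eqref{scales}, at each point of $Q$,
\begin{equation}\label{implic}
u^0\le M\Gamma\quad\Longrightarrow\quad\Gamma\cE\le CM\Big(\frac1{\lambda L^\beta}+\frac1L\Big)\le\eta.
\end{equation}
The last inequality holds for $L$ large, provided that $\lambda>\lambda_0:=2CM/\eta$ when $\beta=0$. We claim that
\begin{align*}
z_1&:=u^0+\Gamma\cE-\Gamma\,(B+c)<0&&\text{in }Q_1=Q\cap\{B\le B_2\},\\
z_2&:=u^0-\Gamma\,(B/2+B_1+c)<0&&\text{in }Q_2=Q\cap\{B\ge B_1\}.
\end{align*}
The lemma follows from the claim: if $S\ge h$, then $B\le1$, so $u^0\le M\Gamma$ and \eqref{implic} applies.

\medskip
\noindent\emph{Step 2: the contact point.} Suppose that the claim is false. By compactness there are $n\in\{1,2\}$ and $(t^*,\bx^*)\in Q_n$ with $z_n(t^*,\bx^*)\ge0$ and $t^*$ maximal. We exclude three kinds of points.

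First, where $S-h\le-\delta$, we have $B\ge\exp(\kappa\delta Lx_0/C)$. For $L$ large this exceeds both $B_2$ and $2u^0$, by \eqref{upper}. Such points are not in $Q_1$ and satisfy $z_2<0$. Since $h\ge\delta$ and $h(L)\ge A+\delta$, we deduce that $S>0$ and $x_0>L$ at $(t^*,\bx^*)$.

Second, where $u^0\le1$, both $z_1$ and $z_2$ are negative, by \eqref{implic} and because $c\ge3$. This covers the points with $t=T$ and $S>0$, by (b). It also covers $x_0=\bar L$. Indeed the costs vanish for $x_0\ge\bar L/2$, so the first inequality in \eqref{upper} gives $u^0\le C\lambda\ep^{-2}e^{-1/(C\ep^2)}\le1$ there, for $K$ large. Thus $t^*<T$ and $x_0^*<\bar L$.

Third, by maximality of $t^*$ and continuity, at time $t^*$ we have $z_1\le0$ on $\{B<B_2\}$ and $z_2\le0$ on $\{B>B_1\}$. On $\{B=B_1\}$ this gives $z_2\le z_1-\Gamma B_1/2<0$. On $\{B=B_2\}$ it gives $u^0\le M\Gamma$, and so $z_1=z_2+\Gamma\cE-2\Gamma<0$.

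It follows that $z_n(t^*,\bx^*)=0$, and that $z_n\le0$ at all nearby points with $t\ge t^*$. From now on everything is evaluated at $(t^*,\bx^*)$, where
\begin{equation}\label{contact}
D_0z_n=0,\qquad(\partial_t+\cL)z_n\le0,\qquad F^0=0,\qquad\cR=0,\qquad\cA S\ge c_0.
\end{equation}
We treat both cases together by writing $z_n=u^0+Y-V$, with $Y=\theta\Gamma\cE$ and $V=w+\Gamma\tilde c$, where
$$
(\theta,w,\tilde c)=(1,\Gamma B,c)\ \text{ if }n=1,\qquad(\theta,w,\tilde c)=(0,\Gamma B/2,B_1+c)\ \text{ if }n=2.
$$

\medskip
\noindent\emph{Step 3: derivatives of $V$ and $Y$.} Set $\rho=\kappa w/\omega$ and $\ell=\log B$. Since $D_0\ell=-\kappa\sigma/\omega-\ell\omega'/\omega$, we have
$$
\Big|D_0\log w+\frac{\kappa\sigma}\omega\Big|\le C\frac{1+|\ell|}{x_0},\qquad|D_0^2\log w|\le C\Big(\frac{\kappa\sigma}{\omega x_0}+\frac{1+|\ell|}{x_0^2}\Big).
$$
Note that $w(\kappa\sigma/\omega)^2=\kappa\rho/\Gamma\le\kappa\rho$. With $q=w(1+|\ell|)^2/x_0$, we obtain
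$$
|D_0w+\rho\sigma|\le Cq,\qquad D_0^2w\le C\kappa\rho+Cq.
$$
If $\ell\le0$, then $q\le C\Gamma/x_0\le C/L$. If $\ell>0$, we use $\rho\sigma=\kappa w/(\Gamma\sigma)\ge\kappa Lw/C$ and $B\le\max(B_2,2u^0)$, which give
$$
\frac q{\rho\sigma}\le\frac{C\big(1+\log(B_2+C\lambda x_0^2)\big)^2}{\kappa Lx_0}.
$$
So in both cases $Cq\le\kappa\rho\sigma+\frac12$ for $L$ large. We may also assume that $\sigma\le1$, and that the first two derivatives of $\Gamma\tilde c$ in $x_0$, which are bounded by $M/L$, are at most $\frac12$ in absolute value. Then $|D_0V|\ge\frac34\rho\sigma-1$. As $\rho\sigma^2=\kappa w/\Gamma\ge\kappa B/2$, we get
\begin{equation}\label{V0}
|D_0V|^2\ge\tfrac14\rho^2\sigma^2-1\ge\tfrac18\kappa B\rho-1,\qquad D_0^2V\le C\kappa\rho+1.
\end{equation}
In the other variables we use \eqref{chain}, with $K$ so large that $N\omega\ge1$ and $N\ge1/\kappa$:
\begin{align}
\partial_tV+\sum_{j\ge1}(\Delta_{x_j}V+\alpha^j\cdot D_jV)&=-C_1\Gamma-\rho\,(\partial_t+\cL)S+\frac{\kappa\rho}\omega\sum_{j\ge1}|D_jS|^2\notag\\
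&\le-C_1\Gamma-\rho\,(c_0-C\kappa-C\cD).\label{Vj}
\end{align}

We turn to $Y$. If $n=1$, then $z_1=0$ implies $u^0\le M\Gamma$, so $\Gamma\cE\le\eta\le1/32$. We have
$$
(\partial_t+\cL)(\Gamma\cE)=\Gamma(\partial_t+\cL)\cE+2\Gamma'D_0\cE+(\Gamma''+\alpha^0\Gamma')\cE.
$$
We insert \eqref{E2}, \eqref{scales}, $|\Gamma'|,|\Gamma''|\le1/L$ and $|D_0\cE|\le2\sqrt{\cE\cG}$. For both values of $n$, this gives
\begin{equation}\label{Y}
(\partial_t+\cL)Y\ge\frac\theta2\Gamma\cG-C\Gamma-\frac CL|\alpha^0|^2,\qquad|D_0Y|^2\le\frac\theta4\Gamma\cG+2.
\end{equation}

\medskip
\noindent\emph{Step 4: conclusion.} The first condition in \eqref{contact} says that $\alpha^0=D_0Y-D_0V$. For $L$ large, we deduce that
$$
-\frac12|\alpha^0|^2-\alpha^0D_0V-\frac CL|\alpha^0|^2=\frac{|D_0V|^2-|D_0Y|^2}2-\frac CL|\alpha^0|^2\ge\frac14|D_0V|^2-|D_0Y|^2.
$$
We combine this with \eqref{equ0} and \eqref{contact}--\eqref{Y}:
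\begin{equation}\label{contra}
0\ge(\partial_t+\cL)z_n\ge(C_1-C)\Gamma+\frac\theta4\Gamma\cG+\rho\Big(c_0-C\kappa-C\cD+\frac{\kappa B}{32}\Big).
\end{equation}
With this value of $C$, we fix $C_1=C+3$ and $\kappa$ such that $C\kappa\le c_0/2$. Since $\cD\le2\sup|D_pH|$, we can then fix $B_1$ such that $\kappa B_1/32\ge C\cD$ everywhere.

If $n=2$, then $B\ge B_1$ and the right-hand side of \eqref{contra} is positive. If $n=1$, then $\rho/\Gamma\le\kappa B_2/\omega$. By \eqref{E1} and Young's inequality,
$$
C\rho\cD\le\frac14\Gamma\cG+C'\rho\Big(\sqrt\eta+\frac1N+\frac{\kappa B_2}{N\omega}\Big)\le\frac14\Gamma\cG+\frac{c_0}2\rho
$$
for $\eta$ small and $K$ large, thanks to \eqref{Nomega}. The right-hand side of \eqref{contra} is again positive. This contradiction proves the claim.
\end{proof}

\section{The Nash system below the critical size}

We denote with a bar the objects attached to the game without player $0$, whose data are $H$ and $G$ at $\xi=0$. This game is the case of \eqref{Nash} in which $f=g=0$ and the data do not depend on $\xi$. So Section \ref{sec.fict} applies to it, and $\bar u^{N,i}$, $\bar\alpha^i$ and $\bar\Phi$ do not depend on $x_0$. In the next statement nothing is assumed about the master equation.

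\begin{Theorem}\label{thm.below}
Assume that $H$ and $G$ do not depend on $\xi$ for $|\xi|\le1$. For each $\lambda>0$ there is a constant $C$ such that, for all $(t,\bx)$ with $|x_0|\le1/(2\ep)$,
\begin{multline*}
\sup_{i\ge1}|u^{N,i}(t,\bx)-\bar u^{N,i}(t,\bx)|+\big\|{\rm Law}(X^1,\dots,X^N)-{\rm Law}(\bar X^1,\dots,\bar X^N)\big\|_{TV}\\
\le C\exp\big(CN-C^{-1}\ep^{\beta-2}\big),
\end{multline*}
the laws being taken on the space of trajectories. In particular, for $\beta=0$ the right-hand side is at most $Ce^{-N}$ when $\ep\sqrt N$ is below a constant.
\end{Theorem}

\begin{proof}
We need the following gradient bound, whose proof is given afterwards.

\begin{Lemma}\label{lem.grad}
We have $\|D\bar\Phi\|\le C\sqrt N$.
\end{Lemma}

Let a hat denote the difference between the two games: $\hat\Phi=\Phi-\bar\Phi$, $\hat\alpha^i=\alpha^i-\bar\alpha^i$, and so on. Let $\chi$ be the indicator function of $\{|\ep x_0|>1\}$ and set
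$$
J=\|D\hat\Phi\|+\sqrt N\big(\|\hat\Phi\|+\chi\big).
$$
For $i\ge1$, \eqref{eqe} gives $|\hat e^i|\le C\|D_i\hat\Phi\|$, and $|\hat p^i|\le C\|\hat\Phi\|$. Hence
\begin{equation}\label{hatalpha}
|\hat\alpha^i|\le C\big(\|D_i\hat\Phi\|+\|\hat\Phi\|+\chi\big),\qquad\sum_{i\ge1}|\hat\alpha^i|^2\le CJ^2.
\end{equation}
Since $D_0\bar\Phi=0$, the feedback of player $0$ does not appear in $(\cL-\bar\cL)\bar\Phi=\sum_{j\ge1}\hat\alpha^j\cdot D_j\bar\Phi$. By Lemma \ref{lem.grad}, this term has norm at most $C\sqrt NJ$.

The right-hand sides of \eqref{eqphi} in the two games differ by at most $C(\|D_y\hat\varphi\|+\chi)$ in $H^k$. Those of \eqref{eqr} differ by at most
$$
C(1+|\bar e^i|)\big(\|D_i\hat\Phi\|+\|\hat\Phi\|+\chi\big),
$$
as one sees by writing $\alpha^i\cdot e^i-\bar\alpha^i\cdot\bar e^i=\alpha^i\cdot\hat e^i+\hat\alpha^i\cdot\bar e^i$. By \eqref{boundr} and Lemma \ref{lem.grad}, $|\bar e^i|\le C\sqrt N$. Altogether,
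$$
\|(\partial_t+\cL+\Delta_y)\hat\varphi\|+\Big(\sum_{i\ge1}|(\partial_t+\cL)\hat r^i|^2\Big)^{1/2}\le C\|D_y\hat\varphi\|+C\sqrt NJ.
$$
The identity \eqref{square} for $\hat\Phi$ and Young's inequality now give
$$
(\partial_t+\cL)\|\hat\Phi\|^2\ge\|D\hat\Phi\|^2-CN\big(\|\hat\Phi\|^2+\chi\big).
$$
As $\|\hat\Phi(T,\cdot)\|^2\le C\chi$, It\^o's formula and Gronwall's lemma lead to
\begin{equation}\label{stab}
\|\hat\Phi(t,\bx)\|^2+\E\int_t^TJ^2(s,\bX_s)ds\le Ce^{CN}\,\PP\Big(\sup_s|\ep X^0_s|>1\Big).
\end{equation}

Let $I=\int_t^T|\alpha^0(s,\bX_s)|^2ds$. By \eqref{rep} and \eqref{upper}, $\E[I]\le M_\ep:=C\ep^{-\beta}$ for every initial condition. Expanding the exponential and using the Markov property (Khasminskii's lemma), we get $\E[e^{I/(2M_\ep)}]\le2$. On the event in \eqref{stab}, either $\sqrt{TI}$ or $\sqrt2\sup_s|W^0_s-W^0_t|$ exceeds $1/(4\ep)$. Its probability is thus at most $C\exp(-\ep^{\beta-2}/C)$.

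Since $|\hat u^i|\le C\|\hat\Phi\|$, this proves the estimate on the values. Next, consider the diffusion with drift $(\alpha^0,\bar\alpha^1,\dots,\bar\alpha^N)$. Its last $N$ components have the law of $(\bar X^1,\dots,\bar X^N)$. By Girsanov's theorem, the relative entropy of the law of $\bX$ with respect to the law of this diffusion is $\frac14\E\int_t^T\sum_{i\ge1}|\hat\alpha^i|^2ds$. We conclude by \eqref{hatalpha}, \eqref{stab} and Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.grad}]
Estimate \eqref{E3} with $U=0$ gives $\|\bar\Phi\|\le C$. Let $\Lambda=\sup\|D\bar\Phi\|$, which is finite. The vector $(\bar\alpha^1,\dots,\bar\alpha^N)$ has Euclidean norm at most $C\sqrt N$, so Lemma \ref{lem.fict} yields
$$
\|(\partial_t+\Delta_\bx)\bar\Phi\|\le C(1+\sqrt N\Lambda).
$$
At time $T$, $\|D_j\bar\varphi\|\le C/N$, $|D_j\bar r^i|\le C/N$ for $j\ne i$, and $|D_i\bar r^i|\le C$. Thus $\|D\bar\Phi(T,\cdot)\|\le C\sqrt N$.

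For a bounded map $F$ with values in a Hilbert space, the partial derivatives of $e^{s\Delta_\bx}F$ are $(2s)^{-1/2}\E[F(\bx+\sqrt{2s}\,\zeta)\zeta_l]$, where $\zeta=(\zeta_l)$ is a standard Gaussian vector. By Bessel's inequality, $\|De^{s\Delta_\bx}F\|\le(2s)^{-1/2}\sup\|F\|$, whatever the dimension. For $\tau>0$, Duhamel's formula on $[t,(t+\tau)\wedge T]$ then gives
$$
\Lambda\le C\sqrt N+C\tau^{-1/2}+C\sqrt\tau\,(1+\sqrt N\Lambda).
$$
We conclude by taking $\tau=1/(4C^2N)$.
\end{proof}

\section{Games with several equilibria}

Let $\bar H(t,y,p,m)$ and $\bar G(y,m)$ be the data of an ordinary MFG, satisfying the conditions of Section \ref{sec.not}.

\begin{Definition}
A flow $\bar m\in C([0,T];\cP)$ is a \emph{regular equilibrium} if there are a smooth function $U(t,y,m)$ and an open neighborhood $\cO$ of the graph of $\bar m$ in $[0,T]\times\cP$ such that $\cR=0$ for $(t,m)\in\cO$, $\cR_T=0$ for $(T,m)\in\cO$, and $\partial_t\bar m_t=\Delta\bar m_t-\dive(\bar m_t\,b(t,\cdot,\bar m_t))$.
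\end{Definition}

The pair $(U(t,\cdot,\bar m_t),\bar m_t)$ then solves the usual MFG system. We can now put the two previous sections together.

\begin{Theorem}\label{thm.main}
Assume that $(\bar H,\bar G)$ has two distinct regular equilibria $m^+$ and $m^-$ with the same initial measure $\mu_0$. Then there are $\lambda_0>0$ and data $H,G,f,g$ as in Section \ref{sec.not}, with $(H,G)=(\bar H,\bar G)$ for $|\xi|\le1$, for which the following holds. Let $\beta\in[0,2]$ and $\lambda>0$, with $\lambda>\lambda_0$ if $\beta=0$. There are constants $K,x_*,C$ such that, if $\ep_N\to0$ and the game starts at time $0$ with $x_0$ fixed and $m^N_\bx\to\mu_0$, then:
\begin{enumerate}
\item[(i)] if $\ep_N\ge KN^{-2/(4-\beta)}$ and $\pm x_0\ge x_*$,
$$
\limsup_{N\to\infty}\ \sup_{t\in[0,T]}\E\big[\dk(m^N_{\bX_t},m^\pm_t)\big]\le\frac C{|x_0|};
$$
\item[(ii)] if $\beta=0$ and $\ep_N\le N^{-1/2}/K$, then for $N$ large the law of $(X^1,\dots,X^N)$ is within $Ce^{-N}$, in total variation, of the equilibrium law of the game without player $0$.
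\end{enumerate}
\end{Theorem}

\begin{proof}
Let $U^\pm,\cO^\pm,b^\pm,\cA^\pm,\cR^\pm,\cR^\pm_T$ be the objects associated with $m^\pm$ and the data $(\bar H,\bar G)$. We first build invariant tubes around the two equilibria, dropping the sign from the notation for $b$ and $\cA$. Let $|\cdot|_*$ be the norm of $H^{-s}(\T^d)$, with $s>d/2+2$, and $\nu=m-m^\pm_t$. The function $|\nu|_*^2$ has the regularity required in Definition \ref{def.target}, and
$$
\cA|\nu|^2_*=-2|D\nu|_*^2+2\Big(D\nu,\ b(t,\cdot,m)\nu+\big(b(t,\cdot,m)-b(t,\cdot,m^\pm_t)\big)m^\pm_t\Big)_*.
$$
Since $b$ is smooth, multiplication by $b$ is bounded on $H^{-s}$, and $\sup_y|b(t,y,m)-b(t,y,m^\pm_t)|\le C|\nu|_*$. So $\cA|\nu|_*^2\le a|\nu|_*^2$ for some $a>0$. For $\eta>0$, the function
$$
S^\pm(t,m)=1+t-\eta^{-1}e^{-at}|m-m^\pm_t|_*^2
$$
therefore satisfies $\cA^\pm S^\pm\ge1$ and $S^\pm(0,\mu_0)=1$. The norm $|\cdot|_*$ induces the topology of $\cP$, so we can fix $\eta$ such that the compact set $\{S^\pm\ge0\}$ lies in $\cO^\pm$.

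Choose smooth functions $\chi^\pm(t,m)\in[0,1]$ equal to $0$ on $\{S^\pm\ge0\}$ and to $1$ outside $\cO^\pm$. To get them, approximate a continuous function with these properties by a polynomial in $t$ and in the Fourier coefficients of $m$, and compose with a smooth step function. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. We define
\begin{align*}
H&=\bar H-\vartheta(\xi)\cR^+-\vartheta(-\xi)\cR^-,\qquad G=\bar G+\vartheta(\xi)\cR^+_T+\vartheta(-\xi)\cR^-_T,\\
f&=\big(1-\vartheta(|\xi|)\big)\big(\vartheta(2x_0)\chi^++\vartheta(-2x_0)\chi^-\big),\qquad g=f(T,\cdot).
\end{align*}
These data satisfy the conditions of Section \ref{sec.not} with $R=2$, and $D_pH=D_p\bar H$. For $\xi\ge0$, the residuals of $U^+$ with respect to $(H,G)$ are $(1-\vartheta(\xi))\cR^+$ and $(1-\vartheta(\xi))\cR^+_T$. They are bounded by a multiple of $1-\vartheta(\xi)$ and vanish where $\chi^+<1$. If moreover $x_0\ge1$, then $f=(1-\vartheta(\xi))\chi^+$. Hence $(U^+,S^+)$ is a right target. Likewise $(U^-,S^-)$ is a left target.

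Statement (i) now follows from Theorem \ref{thm.above} with $\delta=1/8$, since the flow of $b^\pm$ depends continuously on the initial measure. Statement (ii) is Theorem \ref{thm.below}.
\end{proof}

We draw three consequences. First, in the regime (i) player $0$ moves the mean field by deviating, which is the property that defines a major player in \cite{CCP,CW}. Let him travel at constant speed from $x_0$ towards a point $x_0'$ during a short time $t_1$, and then return to his equilibrium feedback. The cost of this deviation is bounded in $N$. The drifts of the minor players are bounded, so at time $t_1$ their empirical measure is within $C\sqrt{t_1}$ of $\mu_0$ with probability tending to one. For $t_1$ small and $|x_0'|$ large, Theorem \ref{thm.above} applies from time $t_1$. In the limit the population then follows $m^+$ or $m^-$, according to the sign of $x_0'$, up to an error $C(\sqrt{t_1}+1/|x_0'|)$.

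Second, for $\beta=2$ we may take $\ep_N=K/N$. After replacing $\xi$ by $K\xi$ in the data, the minor players depend on player $0$ through a smooth function of $x_0/N$, and (i) still holds.

Third, the factor $e^{CN}$ in Theorem \ref{thm.below} cannot be replaced by $e^{o(N)}$. Otherwise, for $\beta=0$ and $\ep_N=KN^{-1/2}$, the limit would be the same for $x_0$ and $-x_0$, which contradicts (i) for $|x_0|$ large.

\medskip
We close with a coordination game, for which no special construction of the coupling is needed. Let $d=1$, let $\mu_0$ be the uniform measure, and take
$$
H=\sqrt{1+p^2},\qquad G=-\cos(y)\,\phi\Big(\xi+\int\cos dm\Big),\qquad f=0,\qquad g=\frac12-\frac12\phi(x_0)\,\phi\Big(\xi+\int\cos dm\Big),
$$
where $\phi$ is a smooth odd nondecreasing approximation of the sign function. Every player, including player $0$, wants to end on the same side as the aggregate.

Let $v$ solve $-\partial_tv-v''+H(v')=0$ with $v(T)=-\cos$. Let $b=-H'(v')$, and let $m^+$ be the flow with drift $b$ issued from $\mu_0$. By symmetry and the maximum principle, $v'$ has the sign of $\sin y$. The function $z(t)=\int\cos dm^+_t$ solves $z'=-z-\int b\sin dm^+_t>-z$ with $z(0)=0$, so $z(T)\in(0,1]$. We assume that $\phi=1$ on $[z(T)/2,\infty)$. Let $w$ solve $\partial_tw+w''+bw'=0$ with $w(T)=\cos$, and set
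$$
S(t,m)=\int w(t,y)\,m(dy)-\frac{z(T)}2-c_0(T-t),\qquad c_0=\frac{z(T)}{4T}.
$$
For $U=v$ we have $\cA S=c_0$, $\cR=0$ and $\cR_T=-2g\cos y$ when $x_0\ge1$. Hence $(v,S)$ is a right target, with $R=2$ and $S(0,\mu_0)=z(T)/4>0$. The symmetry $(y,x_0,\xi)\mapsto(y+\pi,-x_0,-\xi)$ gives a left target and a second regular equilibrium $m^-$. By Theorem \ref{thm.above}, conclusion (i) of Theorem \ref{thm.main} holds for this game on any horizon. For $\beta=2$ and $\ep_N=K/N$, the aggregate is $\frac1N(Kx_0+\sum_{j\ge1}\cos x_j)$, and for $|x_0|$ large its final sign is, with high probability, the sign of the initial position of player $0$.

\end{document}
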